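\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lower Bounds for Conic Formulations of the\\
Overlapping Group Lasso with Variable Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The proximal operator of the overlapping group Lasso is usually
computed from a dual problem that has one variable for each of the $m$
incidences between the $p$ features and the $g$ groups. In this paper,
we ask whether another second order cone formulation can be smaller.
We consider formulations that, like the usual one, depend linearly on
the group weights and are valid for all positive weights. When any two
groups share at most one feature, we prove that the usual formulation
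has exactly the minimum size, even if linear inequalities are free.
This size can be as large as $p^{3/2}$ with $g=p$. For the same
families and every fixed $\delta>0$, a formulation with relative error
$p^{-O(1/\delta)}$ still needs size $\Omega(m/p^{\delta})$. For
arbitrary overlaps, we construct a formulation of size $O(p\sqrt g+g)$
that is exact near any given point without zero entries, and we show
that this order is optimal in the worst case for $p\le g\le p^2/4$.
\end{abstract}

\section{Introduction}

The overlapping group Lasso penalizes a weighted sum of the Euclidean
norms of $g$ groups $G_1,\ldots,G_g$ of $p$ features~\cite{JAB}. Liu
and Ye~\cite{LY} compute its proximal operator by discarding groups
that are provably zero and solving a smooth dual problem on the rest.
Their dual assigns a Euclidean ball to each group, so it has
$m=\sum_i|G_i|$ variables. The same representation underlies smoothing
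methods~\cite{Chen} and inexact proximal gradient methods~\cite{DR}.
As $m$ can far exceed $p+g$, screening and adaptive dimension
reduction~\cite{LY,BPL} are used to remove groups. They leave open
whether the remaining groups need that many variables. A second order
cone program may use arbitrary auxiliary variables and dense linear
constraints, and one cone might serve many groups at once.

This is a question about extended formulations, whose size is governed
by factorizations of slack operators~\cite{Yan,GPT}. Earlier work shows
that some sets have no second order cone lift~\cite{Fawzi,Saun} and
that some polytopes need exponentially large ones~\cite{FP}. The first
kind of result does not apply to a sum of norms, and the second
disappears when linear inequalities are free. For a single ball, the
semidefinite extension complexity~\cite{LS} and the size of polyhedral
approximations~\cite{BN} are understood. For many overlapping balls,
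counting dimensions gives bounds of order at most $p+g$. The closest
result that we know is due to Nechiporuk~\cite{Nech} (see~\cite{JS}):
if any two groups share at most one feature, a monotone circuit needs
$m-g$ additions to compute all the group sums. This rules out savings
from reusing the norms of common subgroups, but it does not cover
general formulations. We are not aware of an earlier lower bound for
this penalty that is superlinear in $p+g$.

In this paper, we study formulations that are linear in the weights
and valid for all positive weights, as the one in~\cite{LY} is. Our
results are as follows. (1) If any two groups share at most one
feature, the formulation of~\cite{LY} has exactly the minimum size.
This holds even against formulations that have free linear
inequalities and are exact only on a small open set
(Theorem~\ref{t:exact}). (2) For the same families, the bound survives
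an inverse polynomial relative error, with a loss of an arbitrarily
small power of $p$ (Theorem~\ref{t:approx}). At such accuracy, applying
the polyhedral approximation of Ben-Tal and Nemirovski~\cite{BN} to
each group separately is nearly optimal. (3) For arbitrary overlaps,
where $m$ can be of order $pg$, size $O(p\sqrt g+g)$ suffices near any
point without zero entries (Theorem~\ref{t:upper}). This is optimal in
the worst case for $p\le g\le p^2/4$, and optimal up to a logarithmic
factor $O(\log^{3/2}p)$ for almost all families with $g\le p$
(Theorem~\ref{t:dense}).

\textbf{Notations: } $\|\cdot\|$ is the Euclidean norm. For
$G\subseteq\{1,\ldots,p\}$, the vector $x_G$ is $x$ with the entries
outside $G$ set to zero, $\mathbf 1_G$ is the indicator of $G$, and
$I_G={\rm diag}(\mathbf 1_G)$. The $i$-th unit vector of $\R^g$ is
$e_i$. The Lorentz cone is
$Q^n=\{(t,z)\in\R\times\R^n:\|z\|\le t\}$. The letters $c,C,c_1,C_1$
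and the symbols $O(\cdot)$ and $\asymp$ involve only positive absolute
constants.

\section{The Overlapping Group Lasso and Its Conic Formulations}

We consider the penalty
\begin{equation}
 \phi_w(x)=\sum_{i=1}^g w_i\,r_i(x),\qquad r_i(x)=\|x_{G_i}\|,\qquad w>0.
\end{equation}
The groups are distinct and have at least two features each. We omit
the $\ell_1$ term of~\cite{LY}, which is polyhedral and is removed
there by soft-thresholding. We write $\theta_i(x)=x_{G_i}/r_i(x)$. A
family of groups is \emph{linear} if any two groups share at most one
feature. A linear family has $g\le p^2/2$.

The dual problem in~\cite{LY} comes from the identity
\begin{equation}\label{e:standard}
 \phi_w(x)=\max\Big\{\ip xy:\ y=\sum_iY^i,\ \ Y^i=Y^i_{G_i},\ \
 \|Y^i\|\le w_i\Big\}.
\end{equation}
We allow any identity of this kind. A \emph{formulation} is a set
\begin{equation}
 \mathcal F=\{(y,w,z)\in\mathcal A: z\in K\},\qquad
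 K=\R_+^M\times Q^{n_1}\times\cdots\times Q^{n_N},\quad n_j\ge2,
\end{equation}
where $\mathcal A$ is any affine subspace of
$\R^p\times\R^g\times\R^{\dim K}$. Unconstrained auxiliary variables
can be projected out of $\mathcal A$, so they cost nothing. For given
$x$ and $w$, let
$${\rm val}(x,w)=\max_{y,z}\{\ip xy:(y,w,z)\in\mathcal F\}.$$
We say that $\mathcal F$ is \emph{exact on $U$} if this maximum exists
and equals $\phi_w(x)$ for all $x\in U$ and all $w>0$. We say that
$\mathcal F$ is \emph{$\varepsilon$-accurate} if it exists and lies
between $\phi_w(x)$ and $(1+\varepsilon)\phi_w(x)$ for all $x\in\R^p$
and all $w>0$.

The \emph{size} of $\mathcal F$ is $\dim K$. Its \emph{curved size} is
$\kappa=\sum_j(n_j-1)$, the number of three-dimensional cones obtained
by splitting the Lorentz factors in the usual way. The curved size
ignores linear inequalities. Formulation~\eqref{e:standard} has $N=g$,
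curved size $m-g$, and size $m+g$.

\section{The Size of a Formulation and Its Lower Bounds}

\subsection{Key Properties of a Formulation}

We begin with the standard duality argument behind factorization
theorems~\cite{Yan,GPT}.

\begin{lemma}\label{l:farkas}
Let $\mathcal P=\{(v,z)\in\mathcal A:z\in K\}$ be nonempty, with
$\mathcal A$ affine and $K$ as above. If an affine function $f$ is
nonnegative on $\mathcal P$, then there are $a\in K$ and $\beta\ge0$
such that $f=\ip az+\beta$ on $\mathcal P$.
\end{lemma}

\begin{proof}
Let $K'$ be the smallest face of $K$ containing every $z$ that occurs
in $\mathcal P$. Some such $z$ lies in the relative interior of $K'$.
Conic duality in the span of $K'$ therefore gives the identity, with
$a$ in the dual cone of $K'$ in that span. The face $K'$ is a product
of Lorentz cones, rays and zero cones, so it is self-dual in its span.
Thus $a\in K'\subseteq K$.
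\end{proof}

Lemma~\ref{l:farkas} shows that our bounds also cover primal programs.
Suppose that $\inf\{\ip wt:(x,t,z)\in\mathcal P\}$ lies between
$\phi_w(x)$ and $(1+\varepsilon)\phi_w(x)$ for all $x$ and all $w>0$.
The requirement that $\ip wt-\ip yx=\ip az+\beta$ on $\mathcal P$ is
linear in $(y,w,a,\beta)$. Together with $(a,\beta)\in K\times\R_+$, it
defines a formulation. By the lemma, its feasible $y$ for a given $w$
form a closed set between $\partial\phi_w(0)$ and
$(1+\varepsilon)\partial\phi_w(0)$. It is therefore
$\varepsilon$-accurate, with the same Lorentz factors as $\mathcal P$
and one more linear inequality.

Now let $\mathcal F$ be $\varepsilon$-accurate (with $U=\R^p$) or exact
on $U$ (with $\varepsilon=0$), and let $x\in U$. The function
$(1+\varepsilon)\phi_w(x)-\ip xy$ is linear in $(y,w)$. It is
nonnegative at the points of $\mathcal F$ with $w>0$, and by convexity
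also at those with $w\ge0$. Applying Lemma~\ref{l:farkas} with the cone
$K\times\R^g_+$, we obtain $A(x)\in K$, $b(x)\ge0$ and $\beta(x)\ge0$
such that
\begin{equation}\label{e:cert}
 (1+\varepsilon)\phi_w(x)-\ip xy=\ip{A(x)}z+\ip{b(x)}w+\beta(x)
\end{equation}
for all $(y,w,z)\in\mathcal F$ with $w\ge0$. In the exact case the left
side vanishes at a point with $w>0$, so $b(x)=0$ and $\beta(x)=0$.

The next lemma says that, at a generic point, each Lorentz factor
contributes a multiple of one fixed matrix to the Hessian of $\phi_w$,
whatever the weights are.

\begin{lemma}\label{l:curv}
Let $\mathcal F$ be exact on a nonempty open set. There are a point
$\bar x$ without zero entries and positive semidefinite matrices
$H_1,\ldots,H_N$, with ${\rm rank}\,H_j\le n_j-1$, such that each
projection
$$\Pi_i=I_{G_i}-\theta_i(\bar x)\theta_i(\bar x)^{\rm T},\qquad
i=1,\ldots,g,$$
is a nonnegative combination of $H_1,\ldots,H_N$.
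\end{lemma}

\begin{proof}
We may assume that the open set $U$ is a ball whose points have no zero
entries. Condition~\eqref{e:cert} on the pair $(x,A(x))$ is
semialgebraic, so $A$ can be chosen semialgebraic. A semialgebraic map
is $C^2$ outside a set of smaller dimension~\cite{BCR}. After shrinking
$U$, we may thus assume that $A$ is $C^2$ and that each block of $A(x)$
is of one kind throughout $U$: zero, interior to its factor of $K$, or
a nonzero boundary point. The last kind occurs only for Lorentz
factors, and then $A_j(x)=a_j(x)(1,u_j(x))$ with $a_j>0$ and
$\|u_j\|=1$. Fix $\bar x\in U$. For these factors put
$H_j=Du_j(\bar x)^{\rm T}Du_j(\bar x)$, and for the others put $H_j=0$.
Since $u_j$ maps into a sphere, ${\rm rank}\,H_j\le n_j-1$.

Fix $w>0$, and let $(y,w,z)$ attain ${\rm val}(\bar x,w)$. Then
$\phi_w(x)-\ip xy=\ip{A(x)}z$ on $U$. Each block contributes a
nonnegative term to the right side, and all these terms vanish at
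$\bar x$. A block of the first kind contributes nothing. For a block of
the second kind, the corresponding block of $z$ is zero. For a block of
the third kind, $z_j=t_j(1,-u_j(\bar x))$ with $t_j\ge0$, and the term
is
$$\tfrac12t_ja_j(x)\|u_j(x)-u_j(\bar x)\|^2.$$
Taking Hessians at $\bar x$ gives
$$\sum_i\frac{w_i}{r_i(\bar x)}\Pi_i=\sum_jt_ja_j(\bar x)H_j,$$
where $j$ runs over the blocks of the third kind. The cone generated by
the $H_j$ is closed and does not depend on $w$. We conclude by letting
$w$ tend to $e_i$.
\end{proof}

We fix one such combination for each $i$, and let $J_i$ be the set of
$j$ for which $H_j\ne0$ has a positive coefficient. For $j\in J_i$, a
positive multiple of $H_j$ is dominated by $\Pi_i$, so
\begin{equation}\label{e:range}
 {\rm range}\,H_j\subseteq{\rm range}\,\Pi_i
 =\{v:v=v_{G_i},\ \ip v{\bar x}=0\}.
\end{equation}

\subsection{The Minimum Size of an Exact Formulation}

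\begin{theorem}\label{t:exact}
If the family is linear, then every formulation that is exact on a
nonempty open set satisfies $N\ge g$ and $\kappa\ge m-g$. Its Lorentz
factors alone thus have total dimension at least $m+g$. If the family
is not linear, then some formulation that is exact on $\R^p$ has
$\kappa<m-g$.
\end{theorem}

\begin{proof}
Let the family be linear, and let $i\ne i'$. A vector in the ranges of
both $\Pi_i$ and $\Pi_{i'}$ has at most one nonzero entry and is
orthogonal to $\bar x$, so it is zero. By~\eqref{e:range}, the sets
$J_i$ are disjoint. Moreover,
$$\sum_{j\in J_i}(n_j-1)\ge{\rm rank}\,\Pi_i=|G_i|-1\ge1.$$
Hence $N\ge g$ and $\kappa\ge m-g$, and the Lorentz factors have total
dimension $\kappa+2N\ge m+g$.

Suppose instead that $S\subseteq G_1\cap G_2$ has two elements.
In~\eqref{e:standard}, replace $Y^1_S+Y^2_S$ by a vector $Y^0$
supported on $S$, and replace the first two norm constraints by
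$$\|Y^0\|\le a_1+a_2,\qquad
\|(a_i,Y^i_{G_i\setminus S})\|\le w_i\quad(i=1,2).$$
Maximizing over $Y^0$ gives $(a_1+a_2)\|x_S\|$, so the value is
unchanged by the Cauchy--Schwarz inequality. The curved size is
$m-g-1$.
\end{proof}

\subsection{Bounding the Size of an Approximate Formulation}

Once an error is allowed, linear inequalities can replace all the cones:
by~\cite{BN}, there is an $\varepsilon$-accurate formulation with $N=0$
and size $O(m\log(2/\varepsilon))$ for $0<\varepsilon\le1$.
Lemma~\ref{l:curv} is then unavailable, and we bound the total size by
a different argument.

\begin{theorem}\label{t:approx}
There are absolute constants $c>0$ and $p_0$ with the following
property. Let the family be linear, let $p\ge p_0$, and let $L\ge1$ be
an integer. If $\varepsilon\le p^{-10L-13}$, then every
$\varepsilon$-accurate formulation has size at least
$$\frac{c\,m}{g^{1/L}\,L^5\log^4p}.$$
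\end{theorem}

For a fixed $\delta\in(0,1]$, the choice $L=\lceil3/\delta\rceil$ gives
size $\Omega(m/p^\delta)$ at error $p^{-O(1/\delta)}$, with a constant
depending on $\delta$. The choice $L=\lceil\log p\rceil$ gives size
$\Omega(m/\log^9p)$ at an error for which~\cite{BN} gives size
$O(m\log^2p)$.

The proof of Theorem~\ref{t:approx} uses three lemmas. The first
extracts from the formulation a kernel that measures distances in each
group. Let $\Xi=[-1,1]^p$, and let $P_i$ be the orthogonal projection
onto the vectors that are supported on $G_i$ and have sum zero.

\begin{lemma}\label{l:kernel}
Let $\mathcal F$ be $\varepsilon$-accurate, with $0<\varepsilon\le1$.
There are maps $\hat A,B_1,\ldots,B_g:\Xi\to K$, with $B_i(\xi')$
depending only on $P_i\xi'$, such that
$$c_1\|P_i(\xi-\xi')\|^2-C_1\varepsilon p\ \le\
\ip{\hat A(\xi)}{B_i(\xi')}\ \le\
C_1\big(\|P_i(\xi-\xi')\|^2+\varepsilon p\big).$$
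\end{lemma}

\begin{proof}
Fix $i$, and write $G=G_i$ and $k=|G|$. Let $w$ have $i$-th entry $1$
and all other entries $\varepsilon/(g\sqrt p)$, so that
$r_i(x)\le\phi_w(x)\le r_i(x)+\varepsilon\|x\|/\sqrt p$. For each unit
vector $\theta$ supported on $G$, choose $(y,w,z)\in\mathcal F$
attaining ${\rm val}(\theta,w)$. We have $\ip\theta y\ge1$, and
$\ip xy\le(1+\varepsilon)\phi_w(x)$ for all $x$. It follows that
$$1\le\|y_G\|\le1+3\varepsilon,\qquad
\|y-y_G\|\le2\varepsilon/\sqrt p,\qquad
\|y_G-\theta\|^2\le15\varepsilon.$$

Let $x=\exp(\xi)$ componentwise, with $\xi\in\Xi$, and put
$r=r_i(x)\asymp\sqrt k$. The left side of~\eqref{e:cert} equals
$$r\big(1-\ip{\theta_i(x)}{y_G}+O(\varepsilon)\big)
=r\big(\tfrac12\|\theta_i(x)-y_G\|^2+O(\varepsilon)\big).$$
The nonnegative remainder $\ip{b(x)}w+\beta(x)$ does not depend on
$\theta$, and the choice $\theta=\theta_i(x)$ shows that it is
$O(\varepsilon r)$. Therefore
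\begin{equation}\label{e:sandwich}
 \tfrac14\|\theta_i(x)-\theta\|^2-O(\varepsilon)\le
 \frac{\ip{A(x)}z}r\le\|\theta_i(x)-\theta\|^2+O(\varepsilon).
\end{equation}

Put $\hat A(\xi)=A(x)$. For $x'=\exp(\xi')$, put $B_i(\xi')=\sqrt k\,z$,
where $z$ is the point chosen for $\theta=\theta_i(x')$. This direction
depends only on $P_i\xi'$. Let $d=\xi-\xi'$. The angle between
$\theta_i(x)$ and $\theta_i(x')$ is acute, so Lagrange's identity gives
$$\|\theta_i(x)-\theta_i(x')\|^2\asymp
\sum_{a<b}\frac{(x_ax'_b-x_bx'_a)^2}{r_i(x)^2r_i(x')^2}\asymp
\sum_{a<b}\frac{(d_a-d_b)^2}{k^2}=\frac{\|P_id\|^2}k,$$
with sums over pairs in $G$. Substituting this
into~\eqref{e:sandwich} proves the lemma.
\end{proof}

The second lemma replaces a conic factorization by a few rectangles.
Its rescaling step is an elementary two-dimensional version of the one
in~\cite{BDP}.

\begin{lemma}\label{l:rect}
Let $T(\xi,\eta)=\ip{\hat A(\xi)}{B(\eta)}\le\Lambda$, where $\hat A$
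and $B$ map arbitrary sets into $K$. Let $n=\dim K$ and
$0<\tau\le\Lambda/2$. There is a list of $O(n\log^3(\Lambda/\tau))$
nonempty rectangles $R\times\Theta$, each with a weight $v>0$ such that
$v\le T$ on $R\times\Theta$, for which
$$T(\xi,\eta)\le2n\tau+C\sum_{(v,R,\Theta)}
v\,\mathbf 1_R(\xi)\mathbf 1_\Theta(\eta).$$
\end{lemma}

\begin{proof}
We first write $T$ as a sum of at most $2n$ terms
$\ip{u(\xi)}{u'(\eta)}^2$ with $u,u'\in\R^2$. A product of two
nonnegative scalars has this form. For $(t,z),(t',z')\in Q^k$, let
$\rho_l$ and $\rho'_l$ be the norms of the first $l$ entries of $z$ and
$z'$. Then
$$tt'+\ip z{z'}=(t-\rho_k)t'+\rho_k(t'-\rho'_k)+
\sum_{l=1}^k(\rho_l\rho'_l-\rho_{l-1}\rho'_{l-1}+z_lz'_l).$$
The $l$-th summand is $2\rho_l\rho'_l\sin^2((\omega-\omega')/2)$, where
$\omega$ and $\omega'$ are the polar angles of $(\rho_{l-1},z_l)$ and
$(\rho'_{l-1},-z'_l)$. It also has the required form.

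Consider one nonzero term. After projecting, we may assume that the
vectors $u$ and the vectors $u'$ span the same space. The $u$ are then
bounded. Choose among them a basis whose determinant has at least half
the largest possible absolute value. By Cramer's rule, every $u$ has
coordinates of absolute value at most $2$ in this basis. Every $u'$ has
coordinates of absolute value at most $\sqrt\Lambda$ in the dual basis.
The term can therefore be written as
$$\alpha(\xi)\,\alpha'(\eta)\sin^2\!\big(\pi(\psi(\xi)-\psi'(\eta))\big),
\qquad 0\le\alpha\le8,\quad 0\le\alpha'\le2\Lambda,$$
with $\psi,\psi'\in\R/\mathbb Z$. Let $d\le1/2$ be the circular
distance between $\psi$ and $\psi'$. The squared sine lies between
$4d^2$ and $\pi^2d^2$.

For $h=2^{-l}$ with $l\ge3$, cut the circle into arcs of length $h$ and
color them cyclically with eight colors. Define a rectangle by fixing
dyadic ranges $\alpha\in[\alpha_0,2\alpha_0)$ and
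$\alpha'\in[\alpha'_0,2\alpha'_0)$, a scale $h$, and colors for $\psi$
and $\psi'$ at cyclic distance at least two. On it $d\ge h$, so the term
is at least $v=4\alpha_0\alpha'_0h^2$. Any pair at which the term is
positive lies in such a rectangle with $2h<d\le4h$, and there the term
is at most $16\pi^2v$. To cover the pairs at which the term exceeds
$\tau$, we need only $O(\log(\Lambda/\tau))$ values of each of
$\alpha_0$, $\alpha'_0$ and $h$.
\end{proof}

The third lemma shows that one rectangle cannot serve many groups. Put
$s_l=p^{-5(L+1-l)}$ for $l=0,\ldots,L$. Let $\zeta_0,\ldots,\zeta_L$ be
independent centered Gaussian vectors in $\R^p$ such that
$\zeta_0+\cdots+\zeta_l$ has covariance $s_l^2I$. Let $\zeta_0'$ be an
independent copy of $\zeta_0$, and set
\begin{equation}\label{e:pair}
 \xi=\zeta_0+\zeta_1+\cdots+\zeta_L,\qquad
 \xi'=\zeta'_0+\zeta_1+\cdots+\zeta_L.
\end{equation}

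\begin{lemma}\label{l:mart}
Let the family be linear. For each $i$, let $h_i:\R^p\to\{0,1\}$ be a
Borel function with $h_i=h_i\circ P_i$, and let $Z=\sum_ih_i$. Then
$$\E\big[\mathbf 1\{Z(\xi)=0\}\,Z(\xi')\big]\le3Lg^{1/L}.$$
\end{lemma}

\begin{proof}
Let $\E_l$ denote expectation given $\zeta_{l+1},\ldots,\zeta_L$, and
put $\sigma_l=\E_lZ(\xi)\le g$. We first show that
\begin{equation}\label{e:var}
 \E_{l+1}(Z(\xi)-\sigma_l)^2\le\sigma_{l+1}+1,\qquad 0\le l<L.
\end{equation}
The left side is the sum over all $i,i'$ of
$\E_{l+1}{\rm Cov}_l(h_i(\xi),h_{i'}(\xi))$. The terms with $i=i'$ sum
to at most $\sigma_{l+1}$, and the terms for disjoint groups vanish.

Suppose that $G_i\cap G_{i'}=\{a\}$, and let $S=G_{i'}\setminus\{a\}$.
Obtain $\tilde\xi$ from $\xi$ by resampling the $a$-th entry of
$\zeta_0+\cdots+\zeta_l$, and put
$\Delta=\tilde\xi_a-\xi_a\sim N(0,2s_l^2)$. Given
$\zeta_{l+1},\ldots,\zeta_L$, the variables $h_i(\xi)$ and
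$h_{i'}(\tilde\xi)$ are independent, so the term equals
$$\E_{l+1}\big[h_i(\xi)\big(h_{i'}(\xi)-h_{i'}(\tilde\xi)\big)\big].$$
Adding a constant on $G_{i'}$ does not change $h_{i'}$, and hence
$h_{i'}(\tilde\xi)=h_{i'}(\xi-\Delta\mathbf 1_S)$. Condition further on
$\xi_{G_i}$ and $\Delta$. The entries of $\xi$ in $S$ remain independent
Gaussians of variance $s_{l+1}^2$. By Pinsker's inequality, shifting
them by $\Delta$ changes their joint law by at most
$|\Delta|\sqrt p/(2s_{l+1})$ in total variation. The term is thus at
most $\sqrt p\,s_l/s_{l+1}=p^{-9/2}$. There are at most $g^2\le p^4$
such terms, which proves~\eqref{e:var}.

Let $\gamma=g^{1/L}$, and suppose that $\sigma_0\ge1$. Since
$\sigma_L\le g$, there is a first $l<L$ with
$\sigma_{l+1}\le\gamma\sigma_l$. For this $l$ we have
$\sigma_l\ge\sigma_0\ge1$ and $\sigma_{l+1}+1\le2\gamma\sigma_l$, so
$\sigma_0\le2\gamma\sigma_l^2/(\sigma_{l+1}+1)$. Therefore, in all cases,
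$$\mathbf 1\{Z(\xi)=0\}\,\sigma_0\le
1+2\gamma\sum_{l=0}^{L-1}\frac{(Z(\xi)-\sigma_l)^2}{\sigma_{l+1}+1}.$$
By~\eqref{e:var}, the right side has expectation at most $1+2\gamma L$.
The expectation of the left side is the one in the lemma, because $\xi$
and $\xi'$ are independent and identically distributed given
$\zeta_1,\ldots,\zeta_L$.
\end{proof}

We also use a consequence of Maurey's inequality~\cite{Maurey}: if two
Borel sets are at distance $d$, then the product of their probabilities
under a Gaussian law with covariance $s^2I$ is at most
$\exp(-d^2/(4s^2))$.

\textbf{Proof of Theorem~\ref{t:approx}: } We may assume that
$\varepsilon=p^{-10L-13}=s_0^2/p^3$. Let $n$ be the size of the
formulation, and let $T_i(\xi,\xi')$ be the inner product in
Lemma~\ref{l:kernel}. Draw $(\xi,\xi')$ as in~\eqref{e:pair}, and let
$\mathcal E$ be the event that both lie in $\Xi$. We estimate
$W=\sum_i\E[\mathbf 1_{\mathcal E}T_i(\xi,\xi')]$ in two ways.

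By Chebyshev's inequality, $\mathcal E$ fails with probability at most
$2ps_L^2\le1/12$. The variable $X_i=\|P_i(\xi-\xi')\|^2$ satisfies
$\E X_i=2s_0^2(|G_i|-1)$ and $\E X_i^2\le3(\E X_i)^2$. The
Cauchy--Schwarz inequality gives
$\E[\mathbf 1_{\mathcal E}X_i]\ge s_0^2(|G_i|-1)$. For $p\ge p_0$ we have
$C_1\varepsilon p\le c_1s_0^2/2$, and thus
\begin{equation}\label{e:lowerW}
 W\ge\tfrac12c_1s_0^2(m-g)\ge\tfrac14c_1s_0^2m.
\end{equation}

Next, apply Lemma~\ref{l:rect} with rows $\xi\in\Xi$, columns
$(i,P_i\xi')$, $\Lambda=5C_1p$ and $\tau=s_0^2/g$. Note that
$\log(\Lambda/\tau)=O(L\log p)$. A rectangle consists of a set
$R\subseteq\Xi$, sets $\Theta_i\subseteq{\rm range}\,P_i$, and a weight
$v\le\Lambda$, with
$$v\le C_1(\|P_i\xi-\eta\|^2+\varepsilon p)\qquad
(\xi\in R,\ \eta\in\Theta_i).$$
We replace these sets by their closures, which preserves this
inequality. We claim that
\begin{equation}\label{e:one}
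 v\sum_i\Pr(\xi\in R,\ P_i\xi'\in\Theta_i)
 =O\big(s_0^2\,g^{1/L}L^2\log p\big).
\end{equation}
If $v\le2C_1\varepsilon p$, the left side is at most $vg\le C_1s_0^2$.
Otherwise, $P_iR$ and $\Theta_i$ are at squared distance at least
$v/(2C_1)$ for every $i$. Conditioning on $\zeta_1,\ldots,\zeta_L$ and
using Maurey's inequality, we see that each probability
in~\eqref{e:one} is at most $\exp(-v/(8C_1s_0^2))$. If
$v\ge8C_1s_0^2\ln(\Lambda/\tau)$, the left side is therefore at most
$g\tau=s_0^2$. In the remaining case $v=O(s_0^2L\log p)$, and we apply
Lemma~\ref{l:mart} with $h_i=\mathbf 1_{\Theta_i}\circ P_i$. Since $Z=0$
on $R$, the probabilities sum to at most $3Lg^{1/L}$. This
proves~\eqref{e:one}.

Summing over the $O(nL^3\log^3p)$ rectangles gives
$$W\le2ns_0^2+O\big(ns_0^2\,g^{1/L}L^5\log^4p\big).$$
Comparison with~\eqref{e:lowerW} completes the proof. \hfill$\Box$

\section{Examples}

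We apply the bounds to specific families, and then determine how much
can be saved locally when the groups overlap heavily.

\vspace{0.1in}

\noindent\textbf{Edges and Lines } The edges of a simple graph, which
are used as groups in the experiments of~\cite{LY}, form a linear
family. So do the rows and columns of a matrix. In both cases
\eqref{e:standard} has minimum size. For a denser example, take a prime
$q$ and a set $D\subseteq\mathbb F_q$ with $k\ge2$ elements. Let the
features be $D\times\mathbb F_q$, and let the groups be the $q^2$ lines
\begin{equation}\label{e:lines}
 \{(a,\alpha a+\beta):a\in D\},\qquad\alpha,\beta\in\mathbb F_q.
\end{equation}
This family is linear. For $k=q$ it has $g=p$ and $m=p^{3/2}$, and the
minimum size of an exact formulation is $p^{3/2}+p$.

\vspace{0.1in}

\noindent\textbf{A Smaller Local Formulation } For general families,
$m$ can be of order $pg$. The following construction shows that no
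argument confined to a small neighborhood of a generic point can prove
a lower bound of that order. It absorbs a negative square into squares
with positive coefficients, an idea that Scheiderer~\cite{Sch} uses to
represent smooth convex bodies. Our task is to make the cones common to
all the groups.

\begin{theorem}\label{t:upper}
For every family and every $\bar x$ without zero entries, there is a
formulation of size $O(p\sqrt g+g)$ that is exact on a neighborhood of
$\bar x$.
\end{theorem}

\begin{proof}
Changing signs, we may assume that $\bar x>0$. It suffices to find a
neighborhood $U$ of $\bar x$ and maps $A,B_i:U\to K$ such that
\begin{equation}\label{e:fact}
 r_i(x)-\ip{\theta_i(x')}x=\ip{A(x)}{B_i(x')}\qquad(x,x'\in U).
\end{equation}
Indeed, let $\mathcal A$ be the span of all the vectors
$(\theta_i(x'),e_i,B_i(x'))$. For $x\in U$ we then have
$\phi_w(x)-\ip xy=\ip{A(x)}z\ge0$ on $\mathcal F$, with equality at
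$\sum_iw_i(\theta_i(x),e_i,B_i(x))$.

Call a map $u:U\to\R^2$ a \emph{generator}. A sum of terms
$\ip{u(x)}{u'(x')}^2$ with the same $u$ is the inner product of
$u(x)u(x)^{\rm T}$ with a positive semidefinite matrix depending on
$x'$. The cone of such $2\times2$ matrices is isometric to $Q^2$. A
generator therefore costs one factor $Q^2$, however many groups use it.

Partition the features into $\lceil p/\Delta\rceil$ blocks of size at
most $\Delta=\lceil\sqrt g\rceil$. Let $S$ range over the nonempty
intersections of $G_i$ with the blocks, and put
$\omega_S=\|x'_S\|/r_i(x')$. The left side of~\eqref{e:fact} equals
$$\Big[r_i(x)-\sum_S\omega_S\|x_S\|\Big]+
\sum_S\omega_S\Big[\|x_S\|-\frac{\ip{x'_S}x}{\|x'_S\|}\Big].$$
The first bracket is the inner product of $(r_i(x),(\|x_S\|)_S)$ and
$(1,-(\omega_S)_S)$ in a Lorentz cone of dimension $O(p/\Delta+1)$. The
second bracket is zero if $|S|=1$.

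For $|S|\ge2$, fix $o\in S$. Put $r=\|x_S\|$, $\theta=x'_S/\|x'_S\|$,
$\mu_a=\theta_a^2$, $t_a=x_a/\theta_a$ and $\nu=1-\mu_o$. The sums of
$\mu_a$, $\mu_at_a$ and $\mu_at_a^2$ over $S$ are $1$, $\ip\theta x$ and
$r^2$. With $a,b$ ranging over $S\setminus\{o\}$, we obtain
\begin{align*}
 2t_o(r-\ip\theta x)&=\sum_a\mu_a(t_a-t_o)^2-(r-t_o)^2,\\
 \sum_{a<b}\mu_a\mu_b(t_a^2-t_b^2)^2
 &=\nu\sum_a\mu_a(t_a^2-t_o^2)^2-(r^2-t_o^2)^2.
\end{align*}
Hence, for every $\lambda>0$,
\begin{equation}\label{e:identity}
\begin{aligned}
 r-\ip\theta x={}&\lambda\sum_{a<b}\mu_a\mu_b(t_a^2-t_b^2)^2\\
 &+\sum_a\mu_a(t_a-t_o)^2\Big[\frac1{2t_o}-\lambda\nu(t_a+t_o)^2\Big]\\
 &+(r-t_o)^2\Big[\lambda(r+t_o)^2-\frac1{2t_o}\Big].
\end{aligned}
\end{equation}
At $x=x'=\bar x$, the numbers $r$, $t_o$ and $t_a$ all equal
$\bar r=\|\bar x_S\|$, and $\nu$ takes a value $\bar\nu\in(0,1)$. Choose
$\lambda$ with $1<8\lambda\bar r^3<1/\bar\nu$. All the square brackets
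in~\eqref{e:identity} are then positive at this point.

Each bracket has the form $q(x,x')=\sum_{l=1}^4q_l(x')f_l(x)$ with
continuous $q_l$. The functions $f_l$ are $1/x_o,x_a^2,x_ax_o,x_o^2$ in
the second line, and $1/x_o,r^2,rx_o,x_o^2$ in the third. Choose one
$\eta>0$ such that $q(\bar x,\bar x)>\eta\sum_l|q_l(\bar x)|$ for all
the finitely many brackets. Then choose $U$ so small that
$q(\bar x,x')\ge\eta\sum_l|q_l(x')|$ and
$|f_l(x)-f_l(\bar x)|\le\eta$ on $U$. Since
$$q(x,x')=q(\bar x,x')+\sum_lq_l(x')(f_l(x)-f_l(\bar x)),$$
each bracket is a nonnegative combination, with coefficients depending
on $x'$, of the eight nonnegative functions
$\alpha(x)=\eta\pm(f_l(x)-f_l(\bar x))$.

The three lines of~\eqref{e:identity} thus use the generators
$$(x_a^2,x_b^2),\qquad\sqrt{\alpha(x)}\,(x_a,x_o),\qquad
\sqrt{\alpha(x)}\,(r,x_o).$$
The first two types do not depend on $S$. There are $O(1)$ of them for
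each ordered pair of features in a block, and $O(p\Delta)$ in total.
There are eight generators of the third type for each $S$. The size is
$O(p\Delta+g(p/\Delta+1))=O(p\sqrt g+g)$.
\end{proof}

\vspace{0.1in}

\noindent\textbf{Optimality of the Construction } The order $p\sqrt g$
is needed in the worst case, and nearly so in the typical case.

\begin{theorem}\label{t:dense}
The following hold for formulations that are exact on a nonempty open
set. 1) If $4\le p\le g\le p^2/4$, there is a family of at most $g$
groups for which every such formulation has $\kappa\ge p\sqrt g/16$.
2) Let $g\le p$, and put each feature in each group independently with
probability $1/2$. With probability tending to one as $p\to\infty$,
every such formulation has $\kappa\ge c\,p\sqrt g/\log^{3/2}p$.
\end{theorem}

\begin{proof}
For the first part, take a prime $q\in[\sqrt g/2,\sqrt g]$ and use
\eqref{e:lines} with $k=\min(q,\lfloor p/q\rfloor)$. We have $k\ge2$ and
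$k\ge p/(4q)$. Theorem~\ref{t:exact} gives
$\kappa\ge q^2(k-1)\ge pq/8\ge p\sqrt g/16$.

For the second part, let $s=\lceil3\log_2p\rceil$. The probability that
some $s$ groups share $s$ features is at most
$p^{2s}2^{-s^2}\le p^{-s}$. With probability tending to one this does
not happen, the groups are distinct, and each has at least $p/3$
features. Fix such a family and apply Lemma~\ref{l:curv}. Let $S_j$ be
the support of the diagonal of $H_j$. By~\eqref{e:range},
$S_j\subseteq G_i$ whenever $j\in J_i$. Call $j$ \emph{large} if
$|S_j|\ge s$, and \emph{small} otherwise. A large $j$ lies in fewer than
$s$ of the sets $J_i$.

Join two features if they lie in a common $S_j$ with $j$ small. This
graph has at most $\kappa s^2/2$ edges. By Tur\'an's theorem, a graph
with $k$ vertices and $E$ edges has an independent set of size at least
$k^2/(k+2E)$. So each $G_i$ contains an independent set $V$ with
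$|V|\ge p^2/(9(p+\kappa s^2))$. Restrict the expansion of $\Pi_i$ to the
rows and columns in $V$. It reads
$$I-\theta\theta^{\rm T}=H_{\rm small}+H_{\rm large},$$
where $H_{\rm small}$ is diagonal and $\theta$ has no zero entry. Thus
$H_{\rm large}+\theta\theta^{\rm T}$ is diagonal with positive diagonal
entries, and ${\rm rank}\,H_{\rm large}\ge|V|-1$. Summing over the
groups, we get
$$s\kappa+g\ge\frac{gp^2}{9(p+\kappa s^2)}.$$
For large $p$ we also have $\kappa\ge{\rm rank}\,\Pi_1\ge p/4\ge g/4$.
Hence $225s^3\kappa^2\ge gp^2$.
\end{proof}

\section{Conclusion}

We have studied second order cone formulations of the overlapping group
Lasso that are linear in the weights and valid for all positive weights.
When any two groups share at most one feature, the formulation of Liu
and Ye has exactly the minimum size, and it remains nearly optimal when
a sufficiently small inverse polynomial error is allowed. For arbitrary
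overlaps and $p\le g\le p^2/4$, the worst-case size of a locally exact
formulation is of order $p\sqrt g$.

These results concern the size of a conic formulation. They do not
bound the running time of general algorithms, and they do not apply to
non-conic reparameterizations such as~\cite{PP} or to a formulation
designed for a single weight vector. We also leave open whether the
construction of Theorem~\ref{t:upper} can be made exact on all of
$\R^p$.

{\small
\begin{thebibliography}{99}

\bibitem{BPL} Y.~Bai, C.~Poon, and J.~Liang. Adaptive dimension
reduction for overlapping group sparsity. arXiv:2601.20697, 2026.

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations
of the second-order cone. \emph{Mathematics of Operations Research},
26, 2001.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.

\bibitem{BDP} J.~Bri\"et, D.~Dadush, and S.~Pokutta. On the existence of
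0/1 polytopes with high semidefinite extension complexity.
\emph{Mathematical Programming}, 153, 2015.

\bibitem{Chen} X.~Chen, Q.~Lin, S.~Kim, J.~G.~Carbonell, and E.~P.~Xing.
Smoothing proximal gradient method for general structured sparse
learning. arXiv:1202.3708, 2012.

\bibitem{DR} Y.~Dai and D.~P.~Robinson. Inexact proximal-gradient
methods with support identification. arXiv:2211.02214, 2022.

\bibitem{Fawzi} H.~Fawzi. On representing the positive semidefinite cone
using the second-order cone. \emph{Mathematical Programming}, 175, 2019.

\bibitem{FP} H.~Fawzi and P.~A.~Parrilo. Exponential lower bounds on
fixed-size psd rank and semidefinite extension complexity.
arXiv:1311.2571, 2013.

\bibitem{GPT} J.~Gouveia, P.~A.~Parrilo, and R.~R.~Thomas. Lifts of
convex sets and cone factorizations. \emph{Mathematics of Operations
Research}, 38, 2013.

\bibitem{JAB} R.~Jenatton, J.-Y.~Audibert, and F.~Bach. Structured
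variable selection with sparsity-inducing norms. \emph{Journal of
Machine Learning Research}, 12, 2011.

\bibitem{JS} S.~Jukna and I.~Sergeev. Complexity of linear Boolean
operators. \emph{Foundations and Trends in Theoretical Computer
Science}, 9, 2013.

\bibitem{LS} G.~Li and K.~Shu. Bounds on the semidefinite programming
complexity of the Euclidean ball. arXiv:2609.21089, 2026.

\bibitem{LY} J.~Liu and J.~Ye. Fast overlapping group Lasso.
arXiv:1009.0306, 2010.

\bibitem{Maurey} B.~Maurey. Some deviation inequalities. \emph{Geometric
and Functional Analysis}, 1, 1991.

\bibitem{Nech} E.~I.~Nechiporuk. On a Boolean matrix. \emph{Problemy
Kibernetiki}, 21, 1969.

\bibitem{PP} C.~Poon and G.~Peyr\'e. Smooth over-parameterized solvers
for non-smooth structured optimization. arXiv:2205.01385, 2022.

\bibitem{Saun} J.~Saunderson. Limitations on the expressive power of
convex cones without long chains of faces. arXiv:1902.06401, 2019.

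\bibitem{Sch} C.~Scheiderer. Smooth hyperbolicity cones are second-order
cone representable. arXiv:2509.17121, 2025.

\bibitem{Yan} M.~Yannakakis. Expressing combinatorial optimization
problems by linear programs. \emph{Journal of Computer and System
Sciences}, 43, 1991.

\end{thebibliography}
}

\end{document}
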